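# A Critical Horizon for the Mean Field Game of Relative Investment with Contagious Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ identical CRRA investors who compete on terminal wealth and whose stocks jump according to a nonlinear Hawkes process with exponential kernel. The jump rate function is smooth, positive and saturating, and the limiting intensity equation has hyperbolic rest points. We determine the limit of the exact Nash equilibrium when $n\to\infty$ and the horizon satisfies $T/n\to\tau<\infty$, and we find an explicit critical value $\tau_c$. Below $\tau_c$, the Nash equilibrium converges to the mean field equilibrium uniformly in time, and the mean field feedback is an approximate Nash equilibrium. Above $\tau_c$, a deviation from this feedback earns a gain that does not vanish. If, in addition, the limiting intensity moves away from the rest points that dominate the payoff, the Nash equilibrium converges to an explicit strategy that is not a mean field equilibrium. Contagion then creates a hedging demand of order one, although the intensity follows its deterministic limit throughout.

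## 1. Introduction

*The Model Setup.* We work in the market of Bo, Wang and Yu [5], with identical agents and with a horizon $T$ that may grow with the number $n\ge2$ of agents. Agent $i$ trades a bond with interest rate $r\ge0$ and her own stock. If she holds the fraction $\pi^i_t$ of her wealth in the stock, then

$$\frac{dX^i_t}{X^i_{t-}}=r\,dt+\pi^i_t\big(b\,dt+\sigma\,dW^i_t+\sigma^0dW^0_t-dM^i_t\big),\qquad X^i_0=1,\tag{1.1}$$

where $b,\sigma>0$ and $\sigma^0\ge0$. The processes $W^0,\dots,W^n$ are independent Brownian motions, and $M^i_t=N^i_t-\int_0^tf(\lambda^n_s)ds$. The point processes $N^1,\dots,N^n$ are independent of the Brownian motions, have no common jumps, and each has intensity $f(\lambda^n_{t-})$. Contagion acts through

$$d\lambda^n_t=\alpha(\lambda_\infty-\lambda^n_t)\,dt+\frac\beta n\sum_{j=1}^ndN^j_t,\qquad\lambda^n_0=\lambda_0>\lambda_\infty,\tag{1.2}$$

with $\alpha,\beta,\lambda_\infty>0$. The filtration $\mathbb G=(\mathcal G_t)$ is the augmented natural filtration of all these processes.

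A control is admissible if it is $\mathbb G$-predictable and takes values in a compact subset of $(-\infty,1)$, which may depend on the control. For $\gamma\in(-\infty,1)\setminus\{0\}$ and $\theta\in[0,1]$, agent $i$ maximizes

$$J_i(\boldsymbol\pi)=\frac1\gamma\,\mathbb E\Big[(X^i_T)^\gamma\,\bar X_T^{-\theta\gamma}\Big],\qquad\bar X_T=\Big(\prod_{j=1}^nX^j_T\Big)^{1/n}.\tag{1.3}$$

**Remark 1.1.** In [5] the agents' parameters converge to one constant vector. Here they all equal that vector, and our $\beta$ is the product $\beta\varsigma$ of [5]. We also allow $\gamma<0$. Other initial wealths would only multiply each $J_i$ by a constant.

Payoffs grow or decay exponentially in $T$, so we measure the benefit of deviating through the certainty equivalent $(\gamma J_i)^{1/\gamma}$.

**Definition 1.2 (Deviation gain).** The deviation gain of an admissible profile $\boldsymbol\pi$ is

$$\varepsilon(\boldsymbol\pi)=\max_i\ \sup_{\pi\text{ admissible}}\ \frac1\gamma\log\frac{J_i(\pi,\pi^{-i})}{J_i(\boldsymbol\pi)}\ \ge0.\tag{1.4}$$

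The profile is a Nash equilibrium if $\varepsilon(\boldsymbol\pi)=0$. A sequence of profiles is an approximate Nash equilibrium if its deviation gain tends to zero.

As $n\to\infty$, the process $\lambda^n$ converges to the solution of

$$\dot\lambda_t=F(\lambda_t),\qquad F(x):=\beta f(x)-\varrho(x),\qquad\varrho(x):=\alpha(x-\lambda_\infty),\tag{1.5}$$

started at $\lambda_0$. The mean field equilibrium (MFE) of [5] is a function of the current intensity $f(\lambda_t)$ alone. It contains no hedge against contagion, because one jump moves $\lambda^n$ by only $\beta/n$. The approximation is justified in [5] for fixed $T$, and the MFE is also used there to describe investment in the long run. We ask for which horizons the MFE describes the $n$-player game, and what replaces it afterwards.

*Literature Review.* Portfolio games with relative performance concerns are studied by Espinosa and Touzi [8], Lacker and Zariphopoulou [14], and Fu and Zhou [10], among others. Jumps enter in [5], in Bank and Sedrakjan [4], and in Jiang, Li, Wei and Zheng [12]. These works keep the horizon fixed. Portfolio choice of a single investor under Hawkes contagion is treated by Aït-Sahalia and Hurd [1].

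Convergence results for ergodic mean field games are given in [7] and [17]. Several obstructions to convergence are also known. Cardaliaguet and Rainer [6] use punishment strategies. Nutz, San Martin and Tan [15] study a game with many equilibria. In the example of Yardim, Goldman and He [16], the population leaves the mean field flow after a time of order $\log n$. The mechanism below is different: the Nash equilibrium is unique, and the intensity stays close to the mean field flow with probability tending to one.

Our analysis uses ideas from small-noise theory. The function $V$ below is a quasi-potential in the sense of Freidlin and Wentzell [9]. Large deviations for mean field Hawkes processes are due to Gao and Zhu [11]. For diffusions, it is known that small-noise eigenvalue and ergodic control problems rank hyperbolic rest points by a potential corrected by the unstable exponents. See Kifer [13], Anantharaman, Iturriaga, Padilla and Sánchez-Morgado [2], and Arapostathis, Biswas and Borkar [3]. Our rate $\Gamma$ has this form. The logarithmic transform, semiconvexity and quadratic test functions are standard tools for Hamilton–Jacobi equations. We apply them to a nonlinear, nonlocal Nash equation on the time scale $T\asymp n$, where the two effects compete.

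*Our Contributions.* All results hold for identical agents, under assumption $(A_f)$ below, and for $\lambda_0$ not an unstable rest point of (1.5). Let $T_n/n\to\tau\in[0,\infty]$.

First, Theorem 2.4 gives explicit limits for the growth rate of the equilibrium payoff when $\tau>0$, and for the equilibrium feedback away from finitely many switching points. For the feedback at $\tau=\infty$, we assume that $\Gamma$ has a unique maximizer.

Second, we identify the critical horizon $\tau_cn$. Theorem 3.2 proves convergence to the MFE, uniformly on $[0,T_n]$, for $\tau<\tau_c$. For $\tau>\tau_c$ it gives a different limit whenever the flow at $\lambda_0$ points away from the dominant rest points. Theorem 4.2 shows that the mean field feedback is an approximate Nash equilibrium for $\tau<\tau_c$ and is not one for $\tau>\tau_c$.

Section 2 derives the long-horizon limit. Section 3 discusses it along the realized path and draws financial implications. Section 4 treats approximate equilibria, and Section 5 concludes. Auxiliary results are proved in Appendices A and B.

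## 2. The Long-Horizon Limit of the $n$-Player Game

Let $I=[\lambda_\infty,\infty)$. The following assumption is in force throughout.

> $(A_f)$: The function $f$ is smooth on $I$. It is bounded, as is each of its derivatives. Moreover, $\inf f>0$ and $xf'(x)\to0$ as $x\to\infty$. Every zero $z$ of $F$ satisfies $F'(z)\ne0$.

The set $\mathcal Z$ of zeros of $F$ is then finite, nonempty and contained in $(\lambda_\infty,\infty)$. Stable zeros ($F'<0$) and unstable zeros ($F'>0$) alternate, and the extreme ones are stable. We assume that $\lambda_0$ is not an unstable zero, so that $\lambda_t$ tends to a stable zero $z_0$.

Put $k=\theta\gamma/n$, $\bar k=(n-1)k$, $a=\gamma-k$ and $\Sigma=\sigma^2+(\sigma^0)^2$. Then $\gamma J_i=\mathbb E[\Pi^i_T]$, where $\Pi^i=(X^i)^a\prod_{j\ne i}(X^j)^{-k}$. For $\ell>0$, $p\in\mathbb R$ and $\pi,\bar\pi<1$, write $\zeta(\pi)=r+(b+\ell)\pi-\frac12\Sigma\pi^2$ and

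$$\begin{aligned}A_n(\ell,p;\pi,\bar\pi)={}&a\zeta(\pi)-\bar k\zeta(\bar\pi)+\tfrac12\sigma^2(a^2\pi^2+k\bar k\bar\pi^2)+\tfrac12(\sigma^0)^2(a\pi-\bar k\bar\pi)^2\\&+\ell e^p\Big[(1-\pi)^a-1+(n-1)\big((1-\bar\pi)^{-k}-1\big)\Big].\end{aligned}\tag{2.1}$$

We have

$$a^{-1}\partial_\pi A_n=b+\ell-(1-a)\Sigma\pi-\bar k(\sigma^0)^2\bar\pi-\ell e^p(1-\pi)^{a-1}.\tag{2.2}$$

The right side decreases from $+\infty$ to $-\infty$ in $\pi$, with strictly negative derivative. Since $a/\gamma>0$, its zero is the unique maximizer of $A_n/\gamma$. The same monotonicity holds along $\bar\pi=\pi$, because $1-a+\bar k=1-\gamma+\theta\gamma>0$. Let $\phi_n(\ell,p)$ be the zero on this diagonal.

The function $A_n$ is smooth in its arguments and in $1/n\in[0,\frac12]$. By the implicit function theorem, so is $\phi_n$. At $1/n=0$ we write $A_\infty$ and $\phi$. Thus $\phi(\ell,p)$ solves

$$b+\ell-\big[(1-\gamma)\Sigma+\theta\gamma(\sigma^0)^2\big]\phi-\ell e^p(1-\phi)^{\gamma-1}=0,\tag{2.3}$$

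and it is strictly decreasing in $p$. Set $\phi(\ell)=\phi(\ell,0)\in(0,1)$ and $g(\ell)=A_\infty(\ell,0;\phi(\ell),\phi(\ell))$. Explicitly, with $\phi=\phi(\ell)$,

$$g(\ell)=\gamma(1-\theta)\zeta(\phi)+\tfrac12\gamma^2\big[\sigma^2+(1-\theta)^2(\sigma^0)^2\big]\phi^2+\ell\big[(1-\phi)^\gamma-1-\theta\gamma\log(1-\phi)\big].\tag{2.4}$$

These functions describe the mean field game of [5]. In that game the intensity is $f(\lambda_t)$, and $\bar X$ is replaced by the population's geometric mean wealth $m$ conditional on $W^0$. If the population uses a deterministic control $\bar\pi$, then $X^\gamma m^{-\theta\gamma}$ has relative drift $A_\infty(f(\lambda_t),0;\pi_t,\bar\pi_t)$. The best response therefore maximizes $A_\infty/\gamma$ pointwise. Hence the only deterministic MFE, for any horizon, is the one found in [5]:

$$\pi^*_t=\phi(f(\lambda_t)).$$

Its value is $\gamma^{-1}\exp\int_0^Tg(f(\lambda_t))dt$, which has long-run growth rate $g(f(z_0))$.

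We will need several equations of the same form, so we treat them together.

**Definition 2.1 (Regular sequence).** Smooth functions $h_n:(0,\infty)\times\mathbb R\to\mathbb R$ form a regular sequence with potential $\hat g$ if $h_n$ and each of its derivatives are bounded on compact sets uniformly in $n$, and $h_n(\ell,0)=\hat g(\ell)+O(1/n)$ locally uniformly.

Let $D_nw(s,x)=n[w(s,x+\beta/n)-w(s,x)]$. For a regular sequence, consider on $[0,\infty)\times I$ the equation

$$\partial_su_n=-\varrho(x)\,\partial_xu_n+G_n(x,U_n),\qquad u_n(0,\cdot)=0,\tag{2.5}$$

where $s$ is the time to maturity and

$$U_n:=D_nu_n,\qquad G_n(x,p):=f(x)(e^p-1)+\tfrac1nh_n(f(x),p).$$

The next two lemmas are proved in Appendix A. Their constants do not depend on the horizon.

**Lemma 2.2.** *For a regular sequence there are $n_0$ and $C$ such that, for $n\ge n_0$, equation (2.5) has a smooth solution satisfying*

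$$n|\partial_su_n|+|\partial_xu_n|+|U_n|\le C,\qquad\partial_{xx}u_n\ge-C\qquad\text{on }[0,\infty)\times I.\tag{2.6}$$

Suppose that agent $i$ uses $\pi$ and all other agents use the same control $\bar\pi$. Itô's formula for $\Pi^i_te^{nu_n(T-t,\lambda^n_t)}$ gives

$$\gamma J_i=e^{nu_n(T,\lambda_0)}+\mathbb E\int_0^T\Pi^i_te^{nu_n}\big[A_n(f,U_n;\pi_t,\bar\pi_t)-h_n(f,U_n)\big]dt,\tag{2.7}$$

with the functions evaluated at $(T-t,\lambda^n_t)$. The local martingale term is a martingale because its relative coefficients and the intensities are bounded. The sequence

$$h^N_n(\ell,p)=A_n\big(\ell,p;\phi_n(\ell,p),\phi_n(\ell,p)\big)$$

is regular with potential $g$. Denote its solution by $u^N_n$.

**Lemma 2.3.** *For $n\ge n_0$ and every $T>0$, the game has exactly one Nash equilibrium $\boldsymbol\pi^n$, up to $dt\otimes d\mathbb P$-null sets. Every agent uses $\pi^n_t=\pi^n(t,\lambda^n_{t-})$, where*

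$$\pi^n(t,x)=\phi_n\big(f(x),U^N_n(T-t,x)\big),\qquad\gamma J_i(\boldsymbol\pi^n)=e^{nu^N_n(T,\lambda_0)}.\tag{2.8}$$

We now introduce the limiting objects. The map $Q(p)=(e^p-1)/p$, with $Q(0)=1$, is an increasing diffeomorphism from $\mathbb R$ onto $(0,\infty)$. For $x>\lambda_\infty$, define

$$P(x)=Q^{-1}\Big(\frac{\varrho(x)}{\beta f(x)}\Big),\qquad H(x,p)=f(x)(e^p-1)-\frac{\varrho(x)}\beta p=f(x)\,p\,\big[Q(p)-Q(P(x))\big].\tag{2.9}$$

The zeros of $H(x,\cdot)$ are $0$ and $P(x)$. The function $P$ has the sign of $-F$. It tends to $-\infty$ as $x\downarrow\lambda_\infty$ and to $+\infty$ as $x\to\infty$. With $P^\pm=\max(\pm P,0)$, put

$$V(x,y)=\frac1\beta\int_x^yP^+\quad(x\le y),\qquad V(x,y)=\frac1\beta\int_y^xP^-\quad(x>y).\tag{2.10}$$

Thus $V$ charges only for motion against the flow (1.5). It satisfies the triangle inequality, and $V(x,y)+V(y,x)>0$ for $x\ne y$. Finally, for $z\in\mathcal Z$ and $0\le\tau<\infty$, let

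$$\Gamma(z)=g(f(z))-F'(z)^+,\qquad v(\tau,x)=\max_{z\in\mathcal Z}\{\tau\Gamma(z)-V(x,z)\}.\tag{2.11}$$

Write $\Gamma^*=\max_{\mathcal Z}\Gamma$. If this maximum is attained at a single point $z^*$, also set $v(\infty,x)=-V(x,z^*)$.

**Theorem 2.4.** *Assume $(A_f)$, and let the horizons satisfy $T_n/n\to\tau\in[0,\infty]$.*

*(i) If $\tau>0$, then, with the convention $V/\infty=0$,*

$$\lim_{n\to\infty}\frac1{T_n}\log\big(\gamma J_i(\boldsymbol\pi^n)\big)=\max_{z\in\mathcal Z}\Big\{\Gamma(z)-\frac{V(\lambda_0,z)}\tau\Big\}.\tag{2.12}$$

*(ii) If $\tau=\infty$, assume that $\Gamma$ has a unique maximizer. Let $x>\lambda_\infty$ be a point at which $v(\tau,\cdot)$ is differentiable, which excludes only finitely many points. If $x_n\to x$, $t_n\in[0,T_n]$ and $t_n=o(n)$, then*

$$\pi^n(t_n,x_n)\longrightarrow\phi\big(f(x),\,\beta\,\partial_xv(\tau,x)\big).\tag{2.13}$$

**Remark 2.5.** If $z$ is the only maximizer in (2.11), then $\beta\partial_xv(\tau,x)$ equals $P(x)$ when $F(x)(z-x)<0$, and equals $0$ otherwise. So agents follow the MFE where the flow points toward $z$. Where it points away from $z$, they weight the intensity in the last term of (2.3) by $e^{P(x)}$.

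Informally, reaching $z$ has probability about $e^{-nV(x,z)}$, and staying there contributes a factor $e^{T\Gamma(z)}$ to the payoff. One extra jump changes this small probability by the factor $e^{P(x)}$, which does not tend to one.

The theorem follows from a statement that applies to any regular sequence and any starting time.

**Proposition 2.6.** *Let $(h_n)$ be regular with potential $\hat g$, and set $\hat\Gamma(z)=\hat g(f(z))-F'(z)^+$. For arbitrary $s_n\ge0$, put*

$$w_n(\tau,x)=u_n(s_n+n\tau,x)-u_n(s_n,\lambda_0).$$

*The sequence $(w_n)$ is relatively compact for locally uniform convergence. Every limit $w$ satisfies, for $\tau\ge0$ and $x>\lambda_\infty$,*

$$w(\tau,x)=\max_{z\in\mathcal Z}\big\{w(0,z)+\tau\hat\Gamma(z)-V(x,z)\big\}.\tag{2.14}$$

*If $w(\tau,\cdot)$ is differentiable at $x$ and $(\tau_n,x_n)\to(\tau,x)$, then along the convergent subsequence*

$$U_n(s_n+n\tau_n,x_n)\to\beta\,\partial_xw(\tau,x).\tag{2.15}$$

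*Proof.* By (2.6), the $w_n$ are uniformly Lipschitz and $w_n(\tau,x)+Cx^2/2$ is convex in $x$. Also $w_n(0,\lambda_0)=0$, which gives compactness. Derivatives of convergent convex functions converge, also along convergent sequences of points, wherever the limit is differentiable. By the mean value theorem, $U_n(s,x_n)=\beta\partial_xu_n(s,x_n')$ with $|x_n'-x_n|\le\beta/n$. This proves (2.15).

*Step 1: the profile in $x$.* Fix $\tau$. Since $\partial_su_n=O(1/n)$, equations (2.5) and (2.15) give $H(x,\beta\partial_xw)=0$ at every point of differentiability. Hence $\beta\partial_xw\in\{-P^-,P^+\}$ at these points.

Consider a component of $(\lambda_\infty,\infty)\setminus\mathcal Z$. On its compact subintervals, the gap $|P|$ between the two values is bounded below. Since $\partial_xw+Cx$ is nondecreasing, the derivative cannot pass from the upper value to the lower one as $x$ increases. So there is a switching point $\xi$, possibly an endpoint, such that $\beta\partial_xw=-P^-$ to its left and $\beta\partial_xw=P^+$ to its right.

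The function $w$ is Lipschitz, while $P$ is unbounded at both ends of $I$. Therefore $\xi=\lambda_\infty$ on the first component and $\xi=\infty$ on the last. Integrating, each $x$ satisfies $w(\tau,x)=w(\tau,z)-V(x,z)$ for an adjacent $z\in\mathcal Z$. The bounds $-P^-\le\beta\partial_xw\le P^+$ give "$\ge$" for every $z$. Thus

$$w(\tau,x)=\max_{z\in\mathcal Z}\{w(\tau,z)-V(x,z)\}.\tag{2.16}$$

Write $z\preceq z'$ if $w(\tau,z)=w(\tau,z')-V(z,z')$. By (2.16) and the triangle inequality, this relation is transitive. It is antisymmetric because round trips have positive cost. Call $z$ *free at time $\tau$* if it is maximal, that is, if

$$w(\tau,z)>w(\tau,z')-V(z,z')\qquad\text{for all }z'\ne z.$$

This condition is open in $\tau$. Every $z$ satisfies $z\preceq z'$ for some free $z'$, so the maximum in (2.16) may be restricted to free points.

*Step 2: growth at a rest point.* We claim that for almost every $\tau$,

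$$\partial_\tau w(\tau,z)\ge\hat\Gamma(z),\qquad\text{with equality if }z\text{ is free at time }\tau.\tag{2.17}$$

Let $y=x-z$. Since $Q'(0)=\frac12$, we have

$$q_z:=\frac{P'(z)}\beta=-\frac{2F'(z)}{\beta^2f(z)}\ne0.$$

With $\underline q=\min(0,q_z)$, it follows that

$$-V(x,z)=\tfrac12\underline q\,y^2+O(|y|^3),\qquad\tfrac12\beta^2f(z)\,\underline q=-F'(z)^+.\tag{2.18}$$

For $\psi(x)=\frac12qy^2$ we have $D_n\psi=\beta qy+\beta^2q/(2n)$. As $n\to\infty$ and $x\to z$,

$$\begin{aligned}n\big[-\varrho\psi'+G_n(x,D_n\psi)\big]&=nH(x,\beta qy)+\tfrac12\beta^2f(z)q+\hat g(f(z))+o(1),\\H(x,\beta qy)&=\tfrac12\beta^2f(z)\,q(q-q_z)\,y^2+O(|y|^3).\end{aligned}\tag{2.19}$$

Let $w(\cdot,z)$ be differentiable at $\tau_0>0$. Choose a $C^1$ function $\chi$ such that $w(\cdot,z)-\chi$ has a strict local minimum at $\tau_0$, and take $q<\underline q$. By (2.16) and (2.18), $w-\chi-\psi$ has a strict local minimum at $(\tau_0,z)$. The minimizers $(\tau_n,x_n)$ of $w_n-\chi-\psi$ over a small closed box therefore tend to $(\tau_0,z)$. At these points, for large $n$,

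$$\partial_\tau w_n=\chi',\qquad\partial_xw_n=\psi',\qquad U_n\ge D_n\psi.$$

For large $n$, the function $G_n(x,\cdot)$ is increasing on any fixed bounded interval. Hence (2.5) gives

$$\chi'(\tau_n)\ge n\big[-\varrho\psi'+G_n(\cdot,D_n\psi)\big](x_n).$$

Since $q(q-q_z)>0$, the term $nH$ in (2.19) is nonnegative near $z$. Therefore

$$\partial_\tau w(\tau_0,z)=\chi'(\tau_0)\ge\tfrac12\beta^2f(z)q+\hat g(f(z)).$$

Letting $q\uparrow\underline q$ proves the inequality in (2.17).

If $z$ is free at $\tau_0$, then $w(\tau,x)=w(\tau,z)-V(x,z)$ near $(\tau_0,z)$. Now choose $\chi$ so that $w(\cdot,z)-\chi$ has a strict local maximum, and take $q$ slightly larger than $\underline q$. Then $w-\chi-\psi$ has a strict local maximum and $q(q-q_z)<0$. All the inequalities above are reversed. Letting $q\downarrow\underline q$ completes the proof of (2.17).

*Step 3: a point that is free at time $\tau>0$ is free on $(0,\tau]$.* Otherwise, let $\tau_1\in(0,\tau)$ be the last time before $\tau$ at which this point $z$ is not free. Choose $z'\ne z$, free at $\tau_1$, with $z\preceq z'$ at $\tau_1$. The function

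$$\delta=w(\cdot,z)-w(\cdot,z')+V(z,z')$$

is nonnegative, vanishes at $\tau_1$, and is positive on $(\tau_1,\tau]$. By (2.17), $\delta'\ge\hat\Gamma(z)-\hat\Gamma(z')$ almost everywhere near $\tau_1$, with equality to the right of $\tau_1$. Positivity on the right forces $\hat\Gamma(z)>\hat\Gamma(z')$. But then $\delta<0$ just to the left of $\tau_1$, a contradiction.

Steps 2 and 3 give $w(\tau,z)\ge w(0,z)+\tau\hat\Gamma(z)$, with equality if $z$ is free at time $\tau$. Substituting in (2.16) proves (2.14). ∎

*Proof of Theorem 2.4.* Let $\tau<\infty$, and apply Proposition 2.6 to $h^N_n$ with $s_n=0$. Then $w(0,\cdot)=0$, so the only possible limit is $v$. Both convergence statements follow from (2.8) and (2.15). By Step 1, the points of nondifferentiability lie in $\mathcal Z$ or among the finitely many switching points.

Let $\tau=\infty$. Every limit in Proposition 2.6 satisfies $|w(0,z)|\le C|z-\lambda_0|$. Since $s_n$ is arbitrary, there is $C_1$ such that, for every $\tau'>0$,

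$$\limsup_{n\to\infty}\ \sup_{s\ge0}\big|u_n(s+n\tau',\lambda_0)-u_n(s,\lambda_0)-\tau'\Gamma^*\big|\le C_1.\tag{2.20}$$

This holds for any regular sequence with potential $g$. Divide $[0,T_n]$ into blocks of length $n\tau'$, and bound the last incomplete block by (2.6). This gives

$$\limsup_n\big|nu^N_n(T_n,\lambda_0)/T_n-\Gamma^*\big|\le C_1/\tau'.$$

Letting $\tau'\to\infty$ proves (i).

For (ii), take $s_n=T_n-t_n-n\tau'$. If $\tau'$ is large, then for every limit $w$ the maximum in (2.14) is attained only at $z^*$, on a neighborhood of $x$. Hence $w(\tau',\cdot)$ differs there by a constant from the $C^1$ function $v(\infty,\cdot)$. Now (2.15) gives (2.13). ∎

## 3. Discussions of the Limiting Equilibrium

Let $\mathcal Z_\tau$ be the set of maximizers of $\tau\Gamma(z)-V(\lambda_0,z)$, or of $\Gamma$ if $\tau=\infty$. We call these the dominant rest points. We have $V(\lambda_0,z_0)=0$. For $z\ne z_0$ we have $V(\lambda_0,z)>0$, because part of the way to $z$ is against the flow. Define

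$$\tau_c=\min\left\{\frac{V(\lambda_0,z)}{\Gamma(z)-\Gamma(z_0)}:\ z\in\mathcal Z,\ \Gamma(z)>\Gamma(z_0)\right\}\in(0,\infty],\tag{3.1}$$

with $\min\emptyset=\infty$. Then $\mathcal Z_\tau=\{z_0\}$ for $\tau<\tau_c$, and $z_0\notin\mathcal Z_\tau$ for $\tau>\tau_c$.

The next lemma, proved in Appendix B, shows that the intensity itself undergoes no transition at the horizon $\tau_cn$.

**Lemma 3.1.** *If $\log(1+T_n)=o(n)$, then $\sup_{t\le T_n}|\lambda^n_t-\lambda_t|\to0$ in probability.*

**Theorem 3.2.** *Assume $(A_f)$, let $\lambda_0$ not be an unstable zero of $F$, and let $T_n/n\to\tau\in[0,\infty]$.*

*(i) If $\tau<\tau_c$, then $\sup_{t\le T_n}|\pi^n_t-\pi^*_t|\to0$ in probability. If also $\tau>0$, the limit (2.12) equals the mean field growth rate $g(f(z_0))$.*

*(ii) If $\tau>\tau_c$, the limit (2.12) is strictly larger than $g(f(z_0))$.*

*(iii) Suppose that $\tau>\tau_c$ and that $F(\lambda_0)(z-\lambda_0)<0$ for all $z\in\mathcal Z_\tau$. If $\tau=\infty$, suppose also that $\mathcal Z_\infty$ is a single point. Then there is $t^*\in(0,\infty]$ such that, in probability,*

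$$\pi^n_t\longrightarrow\begin{cases}\phi\big(f(\lambda_t),P(\lambda_t)\big)\ne\pi^*_t,&0\le t<t^*,\\[2pt]\pi^*_t,&t>t^*.\end{cases}$$

*This limit is not an MFE for any horizon.*

*Proof.* The statements on growth rates follow from (2.12), (3.1) and $\Gamma(z_0)=g(f(z_0))$.

Let $\tau<\tau_c$, and let $L$ be the closed segment between $\lambda_0$ and $z_0$. For $x\in L$ we have $V(\lambda_0,x)=0$, so $V(x,z)\ge V(\lambda_0,z)$. For $\tau'\le\tau$, the maximum defining $v(\tau',x)$ is therefore attained only at $z_0$. Since $V(\cdot,z_0)$ vanishes near $L$, we get $\partial_xv=0$ on $[0,\tau]\times L$. By (2.15) and compactness, for any $\rho_n\to0$,

$$\sup\big\{|U^N_n(s,x)|:\ s\le T_n,\ \operatorname{dist}(x,L)\le\rho_n\big\}\to0.$$

Lemma 3.1 and (2.8) now give (i).

In (iii), the sign condition gives $\beta\partial_xv(\tau,\cdot)=P$ near $\lambda_0$. For finite $\tau$, Step 1 of Proposition 2.6 provides $\xi\in L\setminus\{\lambda_0\}$ such that $\beta\partial_xv=P$ between $\lambda_0$ and $\xi$, and $\partial_xv=0$ between $\xi$ and $z_0$. For $\tau=\infty$, this holds with $\xi=z_0$. Let $t^*$ be the time at which $\lambda_t$ reaches $\xi$.

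For fixed $t$, we have $\lambda^n_{t-}\to\lambda_t$ in probability, so (2.13) gives the stated limits. Since $P(\lambda_t)\ne0$ and $\phi$ is strictly decreasing in $p$, the limit differs from $\pi^*$ on $[0,t^*)$. It is deterministic, and $\pi^*$ is the only deterministic MFE. ∎

If $F$ has a single zero, then $\tau_c=\infty$ and (2.13) yields the mean field feedback for every $\tau\le\infty$. This supports the long-run use of the MFE in [5], whose numerical example has one rest point.

Suppose instead that $F$ has several zeros and that $\Gamma$ has a unique maximizer $z^*$. Since the sign of $F$ alternates, there is an interval of initial values with $F(\lambda_0)(z^*-\lambda_0)<0$. For these values, part (iii) applies for all large $\tau$, including $\tau=\infty$. Hence the limits $n\to\infty$ and $T\to\infty$ cannot be interchanged.

The simplest such market has a calm state $z_1$, a tipping point $z_2$ and a crisis state $z_3$, with $z_1<z_2<z_3$. If $\lambda_0\in(z_1,z_3)\setminus\{z_2\}$, the flow points away from both rest points other than $z_0$. The sign condition in (iii) is then automatic, and $\tau_c$ is the exact threshold for convergence of the strategies.

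Which state dominates depends on preferences. The next lemma is proved in Appendix A.

**Lemma 3.3.** *(i) If $\theta=0$, the unique maximizer of $\Gamma$ is the lowest rest point when $0<\gamma<1$, and the highest one when $\gamma<0$.*

*(ii) Let $\theta=1$ and $b<(\sigma^0)^2$, and let $\sigma$ be small enough. For each $j\in\{1,2,3\}$ there is a nondecreasing $f$ satisfying $(A_f)$, with three rest points $z_1<z_2<z_3$, for which $z_j$ is the unique maximizer of $\Gamma$.*

Without competition, an investor with $0<\gamma<1$ follows the MFE in a market that is calming down. In a market sliding into crisis, she holds more stock than the MFE if her horizon is long enough, because her expected utility is dominated by an unlikely recovery. Competition can reverse this. With $\theta=1$, the same investor may reduce her position in a calming market, because the dominant state is a crisis or even the unstable tipping point.

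The correction can also change the sign of the position. The MFE is always long, whereas (2.3) shows that $\phi(\ell,p)<0$ exactly when $\ell(e^p-1)>b$. The function $P$ does not depend on $b$. So for $\theta=0$, $\gamma<0$, $\lambda_0\in(z_1,z_2)$, small $b$ and large $\tau$, the limiting equilibrium begins with a short sale.

## 4. Approximate Nash Equilibrium and the Critical Horizon

We now ask whether agents can use the mean field solution in the finite game at negligible cost. Consider the mean field feedback profile and its deviation gain at horizon $T_n$:

$$\hat\pi^i_t=\phi\big(f(\lambda^n_{t-})\big),\qquad\varepsilon_n=\varepsilon(\hat{\boldsymbol\pi}).$$

This profile adjusts to the observed intensity, even after a change of regime. The profile of [5] differs only by freezing the common-noise interaction at $\pi^*_t$. The two agree along the mean field flow, and they agree everywhere if $\theta\sigma^0=0$.

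Let $\phi^R_n(\ell,p)$ maximize $\gamma^{-1}A_n(\ell,p;\cdot,\phi(\ell))$, and set

$$h^F_n=A_n\big(\ell,p;\phi(\ell),\phi(\ell)\big),\qquad h^R_n=A_n\big(\ell,p;\phi^R_n(\ell,p),\phi(\ell)\big).$$

The next lemma is proved in Appendix A.

**Lemma 4.1.** *Both sequences are regular with potential $g$, and their solutions satisfy*

$$\varepsilon_n=\frac n\gamma\,(u^R_n-u^F_n)(T_n,\lambda_0).$$

*The function $\delta_n=\operatorname{sgn}(\gamma)(h^R_n-h^F_n)$ is nonnegative. On each compact set there are $c,C>0$ with*

$$cp^2-Cn^{-2}\le\delta_n(\ell,p)\le C(p^2+n^{-2}).\tag{4.1}$$

For finite $\tau$, put $\mathcal E_\tau(z)=V(\lambda_0,z)+\tau F'(z)^+$. It vanishes at $z_0$ and is positive at every other rest point.

**Theorem 4.2.** *Assume $(A_f)$, let $\lambda_0$ not be an unstable zero of $F$, and let $T_n/n\to\tau\in[0,\infty]$. Then*

$$\lim_{n\to\infty}\varepsilon_n=0\quad\text{if }\tau<\tau_c,\qquad\liminf_{n\to\infty}\varepsilon_n>0\quad\text{if }\tau>\tau_c.$$

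*Moreover, there are $c,C>0$, independent of $\tau$ and $\lambda_0$, such that for $\tau<\infty$*

$$c\min_{\mathcal Z_\tau}\mathcal E_\tau\le\liminf_n\varepsilon_n\le\limsup_n\varepsilon_n\le C\max_{\mathcal Z_\tau}\mathcal E_\tau.\tag{4.2}$$

We use Dynkin's formula in the following form. Let $\mu\ge0$ be bounded and continuous on $[0,S]\times I$. Under $\mathbb E^\mu$, let $\xi_t$ start at $x$, move with velocity $-\varrho$, and jump by $\beta/n$ at rate $n\mu(S-t,\xi_t)$. Suppose that $w$ is $C^1$, that $\kappa\ge0$, and that

$$\partial_sw=-\varrho\,\partial_xw+\mu D_nw-\kappa w+\omega,\tag{4.3}$$

where $w$ and $\omega$ grow at most linearly. Then, for $t\le S$,

$$w(S,x)=\mathbb E^\mu\Big[e^{-\kappa t}w(S-t,\xi_t)+\int_0^te^{-\kappa t'}\omega(S-t',\xi_{t'})\,dt'\Big].\tag{4.4}$$

The last auxiliary result, also proved in Appendix A, estimates the relative entropy of such a process. Put $\mathsf L(p)=pe^p-e^p+1$, which is comparable to $p^2$ on bounded sets.

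**Lemma 4.3.** *Let $u_n$ solve (2.5) for a regular sequence with potential $g$, and let $\mu_n=fe^{U_n}+O(1/n)$ uniformly. Take $S=T_n$ and $x=\lambda_0$, and define*

$$\mathcal I_n(t)=\mathbb E^{\mu_n}\int_0^tf(\xi_{t'})\,\mathsf L\big(U_n(T_n-t',\xi_{t'})\big)\,dt'.$$

*If $\tau<\infty$, then $\mathcal I_n(T_n)$ is bounded, and its limit points lie between $\min_{\mathcal Z_\tau}\mathcal E_\tau$ and $\max_{\mathcal Z_\tau}\mathcal E_\tau$. If $\tau=\infty$ and $\tau_c<\infty$, then $\liminf_n\mathcal I_n(n\tau')>0$ for some finite $\tau'$.*

*Proof of Theorem 4.2.* Let the superscripts $(+,-)$ stand for $(R,F)$ if $\gamma>0$, and for $(F,R)$ if $\gamma<0$. Then $G^+_n-G^-_n=\delta_n/n$. The function $\Delta=n(u^+_n-u^-_n)$ satisfies $\Delta(0,\cdot)=0$, $\Delta(T_n,\lambda_0)=|\gamma|\varepsilon_n$, and

$$\partial_s\Delta+\varrho\,\partial_x\Delta=n\big[G^+_n(x,U^+_n)-G^-_n(x,U^-_n)\big],\qquad D_n\Delta=n(U^+_n-U^-_n).$$

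For large $n$, both $G^\pm_n(x,\cdot)$ are increasing and convex on the bounded range given by (2.6). Set

$$\mu^+=\partial_pG^-_n(x,U^+_n),\qquad\mu^-=\partial_pG^+_n(x,U^-_n).$$

Convexity yields

$$\mu^-D_n\Delta+\delta_n(f,U^-_n)\ \le\ \partial_s\Delta+\varrho\,\partial_x\Delta\ \le\ \mu^+D_n\Delta+\delta_n(f,U^+_n).$$

By (4.4) and $\delta_n\ge0$, for every $t\le T_n$,

$$\mathbb E^{\mu^-}\!\int_0^t\delta_n(f,U^-_n)\,dt'\ \le\ |\gamma|\varepsilon_n\ \le\ \mathbb E^{\mu^+}\!\int_0^{T_n}\delta_n(f,U^+_n)\,dt'.$$

We have $\mu^\pm=fe^{U^\pm_n}+O(1/n)$, so Lemma 4.3 applies to both pairs $(u_n^\pm,\mu^\pm)$. By (4.1),

$$c\,\mathcal I^-_n(t)-Ct/n^2\le\varepsilon_n\le C\,\mathcal I^+_n(T_n)+CT_n/n^2.$$

For $\tau<\infty$, taking $t=T_n$ proves (4.2). Its upper bound is zero for $\tau<\tau_c$, and its lower bound is positive for $\tau>\tau_c$. For $\tau=\infty>\tau_c$, take $t=n\tau'$. ∎

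## 5. Conclusions

For identical agents under $(A_f)$, the mean field approximation of the Hawkes portfolio game has a sharp range of validity on the scale $T\asymp n$. The threshold is the smallest ratio of a transition cost to a difference of growth rates. Beyond it, expected utility is governed by a change of regime that almost never occurs. Where the market moves away from that regime, each investor hedges the effect of her own stock's jump on the chance of reaching it.

Several questions remain open. We have not analysed the window around $T=\tau_cn$. Heterogeneous agents lead to a system of equations, to which our maximum principle arguments do not apply directly. More general Hawkes kernels lead to higher-dimensional flows, in which periodic orbits may compete with rest points.

## Appendix A. Proofs of Auxiliary Results

*Proof of Lemma 2.2.* Fix $K\ge1$, to be chosen below. Constants $C_K,c_K$ may depend on $K$, while constants $C_0$ do not. None depends on $n$ or on time. We take $n$ large in terms of $K$, so that

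$$\partial_pG_n\ge c_K>0,\qquad\partial_{pp}G_n\ge c_K\qquad\text{for }|p|\le K+1.$$

Let $\vartheta$ be smooth and nondecreasing, equal to the identity on $[-K,K]$, bounded by $K+1$ in absolute value, and constant near $\pm\infty$. Replace $G_n$ by $G(x,p)=G_n(x,\vartheta(p))$. With $x_t=\lambda_\infty+(x-\lambda_\infty)e^{-\alpha t}$, the modified equation reads

$$u(s,x)=\int_0^sG\big(x_{s-t},D_nu(t,x_{s-t})\big)\,dt.$$

The function $G$ and its derivatives are bounded, and $D_n$ is a bounded operator for fixed $n$. Picard iteration therefore gives a global smooth solution. The solution and its $x$-derivatives are bounded on each strip $[0,S]\times I$, and $\partial_su$ grows at most linearly there. Write $U=D_nu$.

*Time derivative.* The function $\partial_su$ solves (4.3) with $\mu=G_p\ge0$ and $\kappa=\omega=0$. Its initial value is $h_n(f(x),0)/n$. By (4.4), $|\partial_su|\le C_0/n$.

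In particular, $s\mapsto\sup_x|U(s,x)|$ is continuous. Let $S$ be any time such that $|U|\le K$ on $[0,S]\times I$. On this strip the modification is inactive, and

$$\big|\varrho\,\partial_xu-f(e^U-1)\big|\le C_K/n\le1.\tag{A.1}$$

*Semiconvexity.* The function $\partial_{xx}u$ vanishes at $s=0$ and solves (4.3) with $\mu=G_p$, $\kappa=2\alpha$ and

$$\omega=G_{xx}+2G_{xp}\,\partial_xU+G_{pp}(\partial_xU)^2\ge G_{xx}-G_{xp}^2/G_{pp}\ge-C_K.$$

By (4.4), $\partial_{xx}u\ge-C_K/(2\alpha)$. Consequently $U\ge\beta\,\partial_xu-1$ for large $n$.

*Gradient.* By $(A_f)$, there is $R$ such that $|f'|\varrho\le\frac\alpha2f$ on $[R,\infty)$. For $x\le R$, the previous bound and (A.1) give

$$f(x)(e^U-1)\le\varrho(R)(|U|+1)/\beta+1.$$

Hence $U\le C_0$ there, and $|f'(e^U-1)|\le C_0$. For $x\ge R$, (A.1) gives $|f'(e^U-1)|\le\frac\alpha2|\partial_xu|+C_0$. Since $G_x=f'(e^U-1)+O(C_K/n)$, on the whole strip

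$$|G_x|\le\tfrac\alpha2|\partial_xu|+C_0.$$

The function $\partial_xu$ vanishes at $s=0$ and solves (4.3) with $\mu=G_p$, $\kappa=\alpha$ and $\omega=G_x$. Therefore

$$\sup|\partial_xu|\le\tfrac12\sup|\partial_xu|+C_0/\alpha.$$

It follows that $|U|\le\beta\sup|\partial_xu|\le2\beta C_0/\alpha$.

Choose $K=2\beta C_0/\alpha+1$. By continuity, $\sup_x|U|$ never reaches $K$. Thus $u$ solves (2.5) for all times and satisfies (2.6). ∎

*Proof of Lemma 2.3.* The control (2.8) is admissible by (2.6). If the other agents use it, then $\gamma^{-1}(A_n-h^N_n)\le0$ in (2.7), with equality for $\pi=\pi^n$. So (2.8) is a Nash equilibrium with the stated value.

For uniqueness, fix $n$, $T$ and a Nash equilibrium $\boldsymbol\pi$. Constants may now depend on all three. Write $\Lambda_t=f(\lambda^n_{t-})$, $e_{ii}=a$, and $e_{ij}=-k$ for $j\ne i$. Then

$$\frac{d\Pi^i}{\Pi^i_-}=c^i\,dt+\sum_{l=0}^n\nu^{il}dW^l+\sum_{j=1}^n\rho^{ij}dM^j,$$

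where $c^i$ is a smooth function of $(\Lambda,\boldsymbol\pi)$ and

$$\nu^{ij}=\sigma e_{ij}\pi^j,\qquad\nu^{i0}=\sigma^0\sum_je_{ij}\pi^j,\qquad\rho^{ij}=(1-\pi^j)^{e_{ij}}-1.$$

All these coefficients are bounded. Hence $R^i_t=\mathbb E[\Pi^i_T\mid\mathcal G_t]/\Pi^i_t$ is bounded above and away from zero.

On $\mathcal G_T$, the measure $\mathbb P$ is equivalent to one under which the $N^j$ are independent Poisson processes. The martingale representation property therefore holds, and

$$dR^i=-\big(c^iR^i+\nu^i\cdot Z^i+\Lambda\,\rho^i\cdot Y^i\big)dt+Z^i\cdot dW+Y^i\cdot dM,\qquad R^i_T=1.\tag{A.2}$$

Since $R^i$ is bounded, $Y^i$ is bounded and $Z^i$ is square integrable.

For bounded predictable $\eta$, the control $\pi^i+\epsilon\eta$ is admissible when $|\epsilon|$ is small. We may differentiate $J_i$ at $\epsilon=0$ under the expectation, since all wealth moments are finite, locally uniformly in $\epsilon$. This gives

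$$\mathbb E\Big[\Pi^i_T\int_0^T\eta\Big((b+\Lambda-\Sigma\pi^i)dt+\sigma dW^i+\sigma^0dW^0-\frac{dN^i}{1-\pi^i}\Big)\Big]=0.$$

Under the measure with density $\Pi^i_T/R^i_0$, the process $W^l$ has drift $\nu^{il}+Z^{il}/R^i$, and $N^i$ has intensity $\Lambda(1-\pi^i)^a(1+Y^{ii}/R^i_-)$. Since $\eta$ is arbitrary, almost everywhere

$$(\mathsf M\boldsymbol\pi)_i+\Lambda(1-\pi^i)^{a-1}\Big(1+\frac{Y^{ii}}{R^i}\Big)=b+\Lambda+\frac{\sigma Z^{ii}+\sigma^0Z^{i0}}{R^i}.\tag{A.3}$$

Here $\mathsf M$ has diagonal entries $(1-a)\Sigma$ and off-diagonal entries $k(\sigma^0)^2$. It is positive definite, since its eigenvalues are

$$(1-a)\sigma^2+(1-\gamma)(\sigma^0)^2\qquad\text{and}\qquad(1-a)\sigma^2+(1-\gamma+\theta\gamma)(\sigma^0)^2.$$

The equilibrium (2.8) also satisfies (A.2) and (A.3), with $R^i=e^{nu^N_n}$, $Z^i=0$ and $1+Y^{ii}/R^i=e^{U^N_n}>0$. Let $\delta$ denote differences between the two solutions. Subtract the two versions of (A.3), multiply by $\delta\pi^i$, and sum over $i$. Since $(1-\pi)^{a-1}$ is increasing in $\pi$, we obtain

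$$|\delta\boldsymbol\pi|\le C\big(|\delta R|+|\delta Z|+|\delta Y|\big).$$

The difference of the drifts in (A.2) obeys the same bound, because $Z=\delta Z$ and all other factors are bounded. Itô's formula for $|\delta R|^2$ and Gronwall's inequality give $\delta R=\delta Z=\delta Y=0$. Hence $\delta\boldsymbol\pi=0$. ∎

*Proof of Lemma 3.3.* (i) For $\theta=0$, the envelope theorem gives

$$g'(\ell)=(1-\phi)^\gamma-1+\gamma\phi.$$

This is negative for $0<\gamma<1$ and positive for $\gamma<0$. On $\mathcal Z$, the value $f(z)=\varrho(z)/\beta$ is increasing in $z$. The extreme zeros are stable, so the claim follows from (2.11).

(ii) For $\theta=1$, equation (2.3) and the inequality $(1-\phi)^{\gamma-1}-1\ge(1-\gamma)\phi$ give

$$0<\phi(\ell)\le\min\Big\{\frac b{(\sigma^0)^2},\ \frac b{(1-\gamma)\ell}\Big\}.$$

The last bracket in (2.4) is comparable to $\phi^2$ on $(0,b/(\sigma^0)^2]$. Uniformly in $\sigma\le1$, we therefore have

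$$g(1)\ge c>0,\qquad g(\ell)\le\tfrac12\gamma^2\sigma^2+C\min(\ell,1/\ell).$$

For small $\sigma$, we can thus choose $0<\ell_1<\ell_2<\ell_3$ with $\ell_j=1$ and $g(\ell_j)>g(\ell_l)$ for $l\ne j$. Put $z_l=\lambda_\infty+\beta\ell_l/\alpha$, and define $f$ on $[\lambda_\infty,z_3+1]$ by

$$\beta f(x)=\varrho(x)-\epsilon(x-z_1)(x-z_2)(x-z_3).$$

For small $\epsilon>0$, this function is positive and increasing. Extend it smoothly to a nondecreasing, eventually constant function with $\beta f<\varrho$ beyond $z_3$. Then $\mathcal Z=\{z_1,z_2,z_3\}$ and $\Gamma(z_l)=g(\ell_l)+O(\epsilon)$, which proves the claim. ∎

*Proof of Lemma 4.1.* By (2.2) and the implicit function theorem, $\phi^R_n$ is smooth in $(1/n,\ell,p)$. Also $\phi^R_n(\ell,0)=\phi(\ell)+O(1/n)$. This gives regularity with potential $g$.

By (2.7), the payoff of $\hat{\boldsymbol\pi}$ is $\gamma^{-1}e^{nu^F_n(T_n,\lambda_0)}$, and the best payoff against it is $\gamma^{-1}e^{nu^R_n(T_n,\lambda_0)}$. The formula for $\varepsilon_n$ follows.

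On compact sets, both $a^{-1}\partial_{\pi\pi}A_n$ and $\partial_p\phi^R_n$ lie between negative constants independent of $n$. The first fact makes $\delta_n$ comparable to $(\phi^R_n(\ell,p)-\phi(\ell))^2$. The second makes $|\phi^R_n(\ell,p)-\phi^R_n(\ell,0)|$ comparable to $|p|$. Together they give (4.1). ∎

*Proof of Lemma 4.3.* Let $t=t_n\le T_n$ with $t/n\to\tau'<\infty$, and put

$$\mathcal K_n=\frac1n\,\mathbb E^{\mu_n}\int_0^tg(f(\xi_{t'}))\,dt'.$$

The function $u_n$ solves (4.3) with $\mu=\mu_n$, $\kappa=0$ and

$$\omega=G_n(x,U_n)-\mu_nU_n=\tfrac1ng(f)-f\,\mathsf L(U_n)+O\big(|U_n|/n+n^{-2}\big).$$

Since $|U_n|/n\le n^{-1/2}U_n^2+n^{-3/2}$, formula (4.4) gives

$$u_n(T_n,\lambda_0)-\mathbb E^{\mu_n}u_n(T_n-t,\xi_t)=\mathcal K_n-\mathcal I_n(t)+O\big(n^{-1/2}(1+\mathcal I_n(t))\big).\tag{A.4}$$

Mean reversion and boundedness of $\mu_n$ give $\sup_t\mathbb E^{\mu_n}\xi_t\le C$. By (2.6), the left side of (A.4) is bounded. Hence $\mathcal I_n(t)$ is bounded and the error is $o(1)$. Pass to a subsequence along which $\mathcal K_n\to\mathcal K$ and $\mathcal I_n(t)\to\mathcal I$.

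For $\eta>0$, let $u^\eta_n$ solve (2.5) with $h_n(\ell,p)=\eta g(\ell)$. For every $p$,

$$f(e^p-1)-\mu_np\ge-f\,\mathsf L\big(\log(\mu_n/f)\big)=-f\,\mathsf L(U_n)+O\big(|U_n|/n+n^{-2}\big).$$

Apply Dynkin's formula to $t'\mapsto u^\eta_n(t-t',\xi_{t'})$, with the same process $\xi$. We obtain

$$u^\eta_n(t,\lambda_0)\ge\eta\mathcal K_n-\mathcal I_n(t)-o(1).$$

Proposition 2.6, with $s_n=0$ and potential $\eta g$, then yields

$$\eta\mathcal K-\mathcal I\le\max_{z\in\mathcal Z}\big\{\eta\tau'g(f(z))-\mathcal E_{\tau'}(z)\big\}.\tag{A.5}$$

Suppose that $\tau<\infty$, and take $t=T_n$. By (A.4), $\mathcal K-\mathcal I=v(\tau,\lambda_0)$. For $\eta$ close to $1$, the maximum in (A.5) is attained at some $z_\eta\in\mathcal Z_\tau$. Subtracting $\eta v(\tau,\lambda_0)$ from both sides gives

$$(\eta-1)\,\mathcal I\le(\eta-1)\,\mathcal E_\tau(z_\eta).$$

The choices $\eta>1$ and $\eta<1$ give the upper and lower bounds.

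Suppose that $\tau=\infty$ and $\tau_c<\infty$, so that $\Gamma^*>\Gamma(z_0)$. Take $t=n\tau'$. By (A.4), (2.6) and (2.20), we have $\mathcal K\ge\tau'\Gamma^*-C$, with $C$ independent of $\tau'$. Fix $\tau'$ so large that $\mathcal K\ge\tau'\Gamma(z_0)+1$. For small $\eta>0$, the maximum in (A.5) is attained at $z_0$ and equals $\eta\tau'\Gamma(z_0)$. Hence $\mathcal I\ge\eta$. Neither $\tau'$ nor $\eta$ depends on the subsequence. ∎

## Appendix B. The Mean Field Intensity over Long Horizons

We prove Lemma 3.1. From (1.2),

$$\lambda^n_t=\lambda_0+\int_0^tF(\lambda^n_s)\,ds+\frac\beta n\sum_jM^j_t.$$

The martingale term has variance at most $Ct/n$, and $F$ is Lipschitz. Doob's and Gronwall's inequalities give uniform convergence in probability on every fixed interval $[0,t_0]$.

Since $z_0$ is stable, the number $q_{z_0}$ from Step 2 of Proposition 2.6 is positive. Take $0<q<q_{z_0}$, $y=x-z_0$ and $\Psi(x)=e^{nqy^2/2}$. Let $\mathcal L_n$ be the generator of $\lambda^n$. By the computation in (2.19), for small $\rho>0$ and $|y|\le\rho$,

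$$\mathcal L_n\Psi=\Psi\big[nH(x,\beta qy)+O(1)\big]\le e^{nqy^2/2}(C-cny^2)\le C'.$$

Suppose that $\lambda^n$ starts within $\rho/2$ of $z_0$. By optional stopping, the probability that it leaves the $\rho$-neighborhood of $z_0$ before time $T_n$ is at most

$$\big(e^{nq\rho^2/8}+C'T_n\big)e^{-nq\rho^2/2},$$

which tends to zero. Choose $t_0$ such that $|\lambda_t-z_0|\le\rho/4$ for $t\ge t_0$, and apply the Markov property at $t_0$. This gives $\mathbb P(\sup_{t\le T_n}|\lambda^n_t-\lambda_t|>2\rho)\to0$. ∎
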